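\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\tr}{tr}

\title{Optimal Efficiency-Size Trade-Off for\\ Envy-Constrained Allocation with Equal Quotas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distribution of items with a density is to be divided among $n$ recipients with equal quotas, subject to a budget on each recipient's envy. Yin and Kroer showed that the most efficient policy sends each item to the highest of $n$ affine scores, and so has about $n^2$ parameters. We determine how far this representation can be shortened, in the worst case over distributions and budgets. Scores with $s\le n(n-1)$ cross terms guarantee a $\Theta((s+n)/n^2)$ fraction of the optimal welfare. Among all classes of policies, randomized ones included, the best guarantee at pseudo-dimension $s$ is $(s/n^2)^{2/3}$ up to logarithmic factors, for $n\log^2 n\lesssim s\le n^2$. In particular, even a constant-factor approximation needs nearly quadratic size. This cost is due to exact quotas. If shares may deviate by a fixed factor $1\pm\delta$, then pseudo-dimension $\tilde O(n)$ suffices to keep a $1-\delta$ fraction of the welfare while meeting the envy budgets exactly.
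\end{abstract}

\section{Introduction}

We study how large an allocation policy must be in order to be both fair and efficient. Items are drawn from a distribution, each of $n$ recipients must receive a $1/n$ fraction of them, and the planner maximizes welfare subject to a limit on envy. Yin and Kroer \cite{YK} solved this problem by optimal transport. Their policy computes a score for each recipient and gives the item to the highest scorer. A recipient's score depends on her own value for the item and, through one \emph{cross term} for each envy constraint, on the values of the other recipients.

For a concrete case, take their application of matching donors to blood banks. Without envy constraints the platform stores one number per bank. With them it stores one number per ordered pair of banks, or about a million numbers for a thousand banks. A competitive equilibrium is envy-free and needs only $2n$ numbers, but the evident bound on its welfare is just $1/n$ of the optimum. One might hope that a few cross terms per bank, or a different representation altogether, would close most of this gap.

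This paper shows that they do not, and identifies what each intermediate size can achieve. All results are for equal quotas and distributions with a density, in the worst case over distributions and envy budgets. The benchmark is the best policy that meets the quotas and the budgets.
\begin{enumerate}
\item Score policies with $s$ cross terms guarantee a $\Theta((s+n)/n^2)$ fraction of the benchmark. A constant fraction of the welfare therefore needs a constant fraction of all the cross terms.
\item No class of policies of pseudo-dimension $s\ge n$ guarantees more than $O((s\log n/n^2)^{2/3})$. For $n\log^2n\lesssim s\le n^2$, a class of randomized policies matches this up to logarithmic factors. At near-linear size, the best guarantee is thus about $n^{-2/3}$, against about $n^{-1}$ for score policies.
\item If the quotas need only hold up to a factor $1\pm\delta$, a class of pseudo-dimension $\tilde O(n/\delta^6)$ guarantees a $1-\delta$ fraction, with no additional envy.
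\end{enumerate}

Section~\ref{sec:form} gives the definitions. Sections~\ref{sec:score}, \ref{sec:general} and~\ref{sec:soft} state the three results and explain the ideas behind them. Complete proofs are in the appendix.

\section{Literature Review}

\paragraph{Optimal Transport.}
With quotas alone, one additive weight per recipient describes the optimum \cite{AHA}. The closest work to ours is \cite{YK}, which adds envy budgets and obtains the representation described above. It also gives an $\tilde O(n)$ capacity bound for the dual objective, under a boundedness assumption. That bound concerns objective values and not the assignment of items, so it is consistent with our lower bounds. We know of no earlier superlinear lower bound on policy size for this problem.

\paragraph{Fair Division.}
Cohler et al.\ \cite{CLPP} compute welfare-maximizing envy-free divisions, and Brams et al.\ \cite{BFLMP} show that these need not be Pareto optimal. The price of fairness \cite{CKKK} compares them with the unconstrained optimum. Here both sides of the comparison obey the same envy constraints. The pseudo-market of Hylland and Zeckhauser \cite{HZ} achieves envy-freeness under quotas, and our fixed-point argument extends it with utility floors. Garg, Tao and V\'egh \cite{GTV} compute envy-free, approximately Pareto efficient assignments in polynomial time. These papers do not restrict the size of the policy.

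\paragraph{Simple Mechanisms.}
Trade-offs between simplicity and revenue have been studied through menu size \cite{HN} and representation size \cite{DHN}. We follow Morgenstern and Roughgarden \cite{MR} in measuring simplicity by pseudo-dimension. Our result on approximate quotas combines two known ideas: matching many statistics with a short sequence of updates \cite{DR,TTV}, and repairing approximate incentive constraints by reselling outcomes at market prices \cite{HKM}.

\subsection{Background on Optimal Transport and Pseudo-Dimension}

We use the following form of Kantorovich duality \cite{Villani}.

\begin{proposition}\label{prop:ot}
Let $X$ be a bounded random vector and let $\ell_1,\dots,\ell_n$ be linear. The maximum of $\E\,\ell_I(X)$ over couplings of $X$ with a uniform index $I\in[n]$ equals $\min_{g}\{\E\max_i(\ell_i(X)+g_i)-\frac1n\sum_i g_i\}$. Both are attained. For any optimal coupling and any optimal $g$, the index $I$ maximizes $\ell_i(X)+g_i$ almost surely.
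\end{proposition}

The \emph{pseudo-dimension} of a class of real functions is the VC dimension of the sets $\{(w,t):h(w)>t\}$, where $h$ ranges over the class.

\begin{proposition}[Haussler \cite{Haussler}]\label{prop:cover}
For every probability measure $Q$ and $\eta\in(0,1)$, a class of $[0,1]$-valued functions of pseudo-dimension at most $s$ has an $\eta$-cover in $L_1(Q)$ of size at most $e(s+1)(2e/\eta)^s$.
\end{proposition}

\begin{proposition}\label{prop:count}
Suppose a class is a union of $N^{O(1)\cdot N}$ families, each with at most $N$ real parameters. Suppose also that within each family, whether $h(w)>t$ is decided in $O(1)$ rounds. Each round tests the signs of $N^{O(1)}$ polynomials of degree $N^{O(1)}$ in the parameters, which may depend on $(w,t)$ and on earlier signs. Then the pseudo-dimension is $O(N\log N)$.
\end{proposition}

This is the standard argument of \cite{GJ}. By Warren's theorem, $M\ge N$ polynomials of degree $D$ in $N$ variables have at most $(8eDM/N)^N$ sign patterns. Applying this in each round gives $(mN)^{O(N)}$ outcomes on $m$ inputs, which is less than $2^m$ unless $m=O(N\log N)$.

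\section{Problem Formulation}\label{sec:form}

There are $n\ge2$ recipients. An item is a vector $x\in[0,1]^n$ of their values, and items follow an absolutely continuous distribution $\alpha$. A policy gives item $x$ to recipient $i$ with probability $\pi(i|x)$. Her \emph{bundle} is the measure $\mu_i=n\,\pi(i|\cdot)\,\alpha$, so the bundles add up to the supply $n\alpha$. We write $\mu(h)=\int h\,d\mu$. Let $z_{ik}=\mu_i(x_k)$ be the value of bundle $i$ to recipient $k$, and let $z_i=(z_{ik})_{k\in[n]}$.

An \emph{instance} consists of $\alpha$ and envy budgets $\epsilon_1,\dots,\epsilon_n\ge0$. A policy is \emph{feasible} if every bundle has mass $1$ and
\begin{equation}\label{eq:envy}
z_{ik}\le z_{kk}+\epsilon_k\qquad\text{for all }i,k.
\end{equation}
Its welfare is $W=\frac1n\sum_k z_{kk}$, and $\OPT$ is the largest feasible welfare. This is the problem of \cite{YK} with $p_i^*=1/n$ and $\lambda_k=\epsilon_k/n$. The uniformly random policy is always feasible.

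The \emph{guarantee} of a class $\cH$ of policies is
\[
\rho(\cH)=\inf_{\text{instances}}\ \sup_{\pi\in\cH\text{ feasible}}\frac{W(\pi)}{\OPT},
\]
where an empty supremum is $0$. The class is fixed in advance, but the policy is chosen with full knowledge of the instance. The pseudo-dimension of $\cH$ is that of the functions $(i,x)\mapsto\pi(i|x)$. Throughout, $C$ and the constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

\section{Sparse Score Policies}\label{sec:score}

A \emph{score policy} is given by pairwise distinct affine functions
\begin{equation}\label{eq:score}
f_i(x)=g_i+a_ix_i-\sum_{k\ne i}c_{ik}x_k
\end{equation}
with real coefficients. It gives $x$ to the first maximizer of $f_i(x)$, and ties have probability zero. The Laguerre policy of \cite{YK}, with envy multipliers $\gamma$, is the case $c_{ik}=\gamma_{ki}$ and $a_i=1+\sum_{k\neq i}\gamma_{ik}$. A \emph{cross term} is a nonzero $c_{ik}$. Let $\cL_s$ be the class of score policies with at most $s$ cross terms.

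\begin{theorem}\label{thm:score}
For $0\le s\le n(n-1)$,
\[
\frac{s+n}{6n^2}\le\rho(\cL_s)\le C\,\frac{s+n}{n^2}.
\]
The upper bound holds already on instances with zero envy budgets.
\end{theorem}

For the positive direction, read the winning score as the price of an item. We show that a binding envy constraint always points from a cheaper bundle to a more expensive one, so the cheapest bundles need no cross terms. We then construct a market in which everyone spends the same amount, except those who must spend more to reach a $\theta$ fraction of their optimal utility. There are only $O(\theta n)$ such recipients.

For the negative direction, note that under exact quotas an item that $k$ values below the typical item makes a bundle less attractive to $k$. We call such an item a \emph{deterrent} for $k$. In the hard instance, every valuable bundle must contain deterrents for $\Omega(n)$ recipients, and two sparse scores cannot share that many.

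\section{Arbitrary Policy Classes}\label{sec:general}

Theorem~\ref{thm:score} leaves open that another representation does much better. By Proposition~\ref{prop:count}, $\cL_s$ has pseudo-dimension $O((s+n)\log n)$. We now allow any class of a given pseudo-dimension.

\begin{theorem}\label{thm:lower}
Let $s\ge n$. Every class $\cH$ of pseudo-dimension at most $s$ satisfies
\[
\rho(\cH)\le C\left(\frac{s\log n}{n^2}\right)^{2/3},
\]
already on instances with zero envy budgets.
\end{theorem}

\begin{theorem}\label{thm:pool}
For $Cn\log^2n\le s\le n^2$, there is a class $\cH$ of pseudo-dimension at most $s$ with
\[
\rho(\cH)\ge\frac{1}{C\log^{7/3}n}\left(\frac{s}{n^2}\right)^{2/3}.
\]
\end{theorem}

The exponent has the following source. Size $s$ pays for about $R=s/n$ custom-made bundles. If $r$ recipients account for the welfare, a competitive equilibrium gives them about an $r/n$ fraction of it. Alternatively, their optimal bundles can be merged into $R$ pools, each shared by lottery. If pooled items form a fraction $\tau$ of a bundle, each of these recipients keeps a $\tau R/r$ fraction of her utility. The pools then attract up to $\tau n$ recipients and can serve $r/\tau$, which forces $\tau\lesssim\sqrt{r/n}$. The worst $r$ equates $r/n$ with $R/\sqrt{rn}$, and the common value is $(R/n)^{2/3}$.

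To prove Theorem~\ref{thm:lower}, we let a random matrix determine the right mix of deterrents. The deterrent items themselves reveal nothing about this matrix, so the policy has to store it.

\section{Approximate Quotas}\label{sec:soft}

A bundle can also be made less attractive by shrinking it. A small amount of this freedom removes the need for large policies.

\begin{theorem}\label{thm:soft}
For every $\delta\in(0,1)$ there is a class of pseudo-dimension $O(n\delta^{-6}\log^4(n/\delta))$ with the following property. For every instance and every feasible $\pi^*$, the class contains a policy that satisfies \eqref{eq:envy}, has all bundle masses in $[1-\delta,1+\delta]$, and gives every recipient at least $1-\delta$ times her utility under $\pi^*$.
\end{theorem}

As in \cite{YK}, envy here compares the total values of bundles and is not rescaled by their realized masses. The proof first approximates $\pi^*$ by $\tilde O(n/\delta^6)$ multiplicative updates. It then removes the excess envy by reselling the bundles in a market whose prices are all close to $1$.

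\section{Limitations and Future Directions}

Our bounds are worst-case. The hard instances use valuations whose scales differ by polynomial factors, and they rely on zero or polynomially small envy budgets. As in \cite{YK}, policies see one item at a time and keep no state. The positive results establish existence and do not give efficient algorithms.

A polylogarithmic gap remains between Theorems~\ref{thm:lower} and~\ref{thm:pool}. It would also be interesting to find the trade-off for unequal quotas, and for a fixed positive envy budget.

\appendix
\section{Auxiliary Proofs}

\subsection{Proof of Theorem~\ref{thm:score}}\label{app:score}

\begin{lemma}\label{lem:fix}
Let $\pi^*$ be feasible, with values $z^*$, and let $0\le\theta<1/2$. There is a feasible score policy with $a_k>0$ and $z_{kk}\ge\theta z^*_{kk}$ for all $k$, in which at most $n\theta/(1-\theta)$ scores have cross terms. If $\theta=0$, then in addition $f_i(z_i)$ is the same for all $i$.
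\end{lemma}

\begin{proof}
\emph{A fixed point.} Let $\mathcal M$ be the set of matrices $z$ arising from policies whose bundles have mass $1$. It is convex, and it is compact because such policies form a weakly compact subset of $L_2(\alpha)^n$. Let $(a,c)$ range over the simplex of nonnegative coefficients with total sum $1$. Let $z\in\mathcal M$ and $g,y,w\in[0,1]^n$. Define $f_i$ by \eqref{eq:score}, and put
\begin{gather*}
p=\max_i f_i,\qquad P_i=f_i(z_i),\qquad B=\min_iP_i,\qquad u_k=\theta z^*_{kk}+(1-\theta)y_k+w_k,\\
e_{ii}=u_i-z_{ii},\qquad e_{ik}=z_{ik}-u_k-\epsilon_k\ \ (k\ne i),\qquad E=\max_{i,k}e_{ik}.
\end{gather*}
Map $(a,c,z,g,y,w)$ to the set of all primed tuples in the same domain such that
\begin{itemize}
\item $(a',c')$ maximizes $\sum_i a_i'e_{ii}+\sum_{i\ne k}c'_{ik}e_{ik}$;
\item $z'$ and $g'$ are primal and dual optimal in Proposition~\ref{prop:ot} for $\ell_i=f_i-g_i$;
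\item $y'$ minimizes the convex function $p$;
\item $w'$ minimizes $\sum_iw_i'(P_i-B+E)$.
\end{itemize}
An optimal $g'$ exists in $[0,1]^n$. Indeed, every recipient wins somewhere and $|\ell_i-\ell_j|\le1$, so optimal weights differ by at most $1$, and they may be shifted. The map has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which we now consider.

Subtract a common constant from the scores so that $p(y)=0$, and hence $p\ge0$. Take a policy that realizes $z$. By Proposition~\ref{prop:ot}, $p=f_i$ holds $\mu_i$-almost everywhere. So $P_i=\mu_i(p)\ge0$ and $\sum_iP_i=n\bar p$, where $\bar p=\alpha(p)$. Some $f_i$ is nonconstant and $\alpha$ has a density, so $\bar p>0$.

\emph{The excess $E$ is zero.} Let
\[
Q_i=g_i+a_iu_i-\sum_{k\ne i}c_{ik}(u_k+\epsilon_k),\qquad x^i=\theta z_i^*+(1-\theta)y.
\]
The choice of $(a,c)$ gives $E=\sum_i(Q_i-P_i)$. Feasibility of $\pi^*$ gives $x^j_k\le u_k+\epsilon_k$ for all $j,k$. Also $x^i_i=u_i-w_i$. Therefore
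\begin{equation}\label{eq:Q}
w_i=0\ \Rightarrow\ Q_i\le p(x^i),\qquad\qquad a_i=0\ \Rightarrow\ Q_i\le\min_jp(x^j).
\end{equation}
By Jensen's inequality,
\begin{equation}\label{eq:jensen}
\sum_ip(x^i)\le\theta\sum_ip(z_i^*)\le\theta n\bar p .
\end{equation}
If $E>0$, then $w=0$, so $E\le(\theta-1)n\bar p<0$. If $E<0$, then $w_i=1$ for any $i$ with $P_i=B$, so $e_{ii}\ge0$. Both cases are contradictory, and so $E=0$. It follows that $z_{kk}\ge u_k\ge\theta z^*_{kk}$ and that \eqref{eq:envy} holds. Moreover, each positive coefficient in $(a,c)$ has zero excess, so $Q_i=P_i$ for all $i$.

\emph{Few bundles cost more than $B$.} If $P_i>B$, then $w_i=0$, so $P_i\le p(x^i)$. By \eqref{eq:jensen}, $n\bar p\le nB+\theta n\bar p$, that is, $B\ge(1-\theta)\bar p$. By \eqref{eq:jensen} again, at most $n\theta/(1-\theta)$ indices have $P_i>B$. If $a_i=0$, then \eqref{eq:Q} gives $P_i\le\theta\bar p<B$, which is impossible. Hence all $a_i$ are positive. Since $c\ge0$, the scores are distinct, and our policy agrees almost everywhere with their score policy. Also $z_{kk}=u_k$ for all $k$.

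\emph{Bundles of cost $B$ have no cross terms.} Suppose $c_{ik}>0$, so that $z_{ik}=z_{kk}+\epsilon_k$. Since $f_i>f_k$ holds $\mu_i$-almost everywhere,
\[
P_i-P_k>f_k(z_i)-f_k(z_k)=a_k\epsilon_k+\sum_{j\ne k}c_{kj}(z_{kj}-z_{ij})\ge0.
\]
The last step holds because $c_{kj}>0$ implies $z_{kj}=z_{jj}+\epsilon_j\ge z_{ij}$. Thus $P_i>B$.
\end{proof}

For the lower bound on $\rho(\cL_s)$, let $r=\lfloor s/n\rfloor$. Apply the lemma to an optimal $\pi^*$ with $\theta=(r+1)/(3n)\le1/3$. At most $\lfloor(r+1)/2\rfloor\le r$ scores have cross terms, so the policy lies in $\cL_s$. Finally, $\theta\ge(s+n)/(6n^2)$.

\paragraph{Instances built from types.}
Both hard instances have zero envy budgets and are built as follows, for large $n$. There are finitely many item \emph{types}, with supplies summing to $n$. Recipient $k$ has a \emph{nominal value} $v_k\in[-2n,2n]$ for each type. Unspecified nominal values are $0$, and a \emph{dummy} type, of nominal value $0$ to everyone, makes up the remaining supply. Some recipients are \emph{major}, and their nominal values lie in $\{0,1\}$.

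A type is spread uniformly over a cube of side at most $n^{-9}$. The $k$th coordinate of its center is $n^{-3}+v_k/2$ if $k$ is major, and $n^{-4}(3n+v_k)$ otherwise. The amount of a type held by $i$ is its supply times the average of $\pi(i|\cdot)$ over its cube. Let $V_k(i)$ be the nominal value to $k$ of what $i$ holds. Because bundles have equal mass, every feasible policy satisfies
\begin{equation}\label{eq:nominal}
V_k(i)\le V_k(k)+n^{-2},\qquad nW=\tfrac12\sum_{k\text{ major}}V_k(k)+O(n^{-2}).
\end{equation}
Conversely, dividing each type in fixed proportions is feasible if all masses are $1$ and $V_k(i)\le V_k(k)$ for all $i,k$. If the centers are moved by at most $n^{-9}$, then \eqref{eq:nominal} still holds. So does the converse, provided that $V_k(i)\le V_k(k)-1/4$ for $i\ne k$.

\paragraph{The upper bound on $\rho(\cL_s)$.}
We may assume that $n$ is large and $s\le n^2/40$. Let $r$ be the least even integer exceeding $10s/n$, and let $d=n-r\ge n/2$. There are $r$ \emph{owners} and $d$ \emph{inspectors}, and only owner $1$ is major. There is one \emph{good} for each owner and one \emph{deterrent} for each inspector, each with supply $1/4$. All owners value good $1$ at $1$, and owner $j\ge2$ values good $j$ at $2$. Inspector $k$ values every good at $1$ and deterrent $k$ at $-2n$.

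Move the deterrent centers so that, for every $q\geq1$, any $q+1$ of them are affinely independent in any $q$ coordinates. This condition is open and dense. With small enough cubes, a nonzero affine function of $q$ coordinates then has zeros in at most $q$ deterrent cubes.

Give each good to its owner, divide deterrent $k$ equally among all recipients other than $k$, and fill the bundles with dummy items. Every recipient prefers her own bundle by a nominal margin of at least $1/4$. Hence $n\,\OPT\ge1/8-O(n^{-2})$.

Now take a feasible policy in $\cL_s$, and suppose that $V_1(1)>r/d+3n^{-2}$. Let $h_i$ be the total amount of goods held by $i$. By \eqref{eq:nominal}, every owner $j$ has $2h_j\ge V_j(j)\ge V_1(1)-n^{-2}$, so $h_j>r/(2d)+n^{-2}$. The goods have total supply $r/4$, so at least $d/2$ inspectors $k$ have $V_k(k)\le h_k\le r/(2d)$. By \eqref{eq:nominal}, every owner holds a positive amount of the deterrent of each such inspector.

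For any two owners $i,j$, the function $f_i-f_j$ therefore has a zero in each of at least $d/2$ deterrent cubes. So $f_i$ and $f_j$ together have at least $d/2-2\ge n/5$ cross terms. Pairing up the owners gives $s\ge rn/10$, a contradiction. Thus $V_1(1)=O(r/n)$, and $W/\OPT=O((s+n)/n^2)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $R=\lceil C_0s\log n/n\rceil$ for a large constant $C_0$, and let $\xi=R/n$. We show that $\rho(\cH)=O(\xi^{2/3})$. We may assume that $n$ is large and $\xi\le10^{-3}$. Put $d=\lfloor n/6\rfloor$, and use cubes of side $n^{-9}$ with unmoved centers.

A \emph{gadget} of size $r\le d$ has $r$ owners, $2d$ inspectors and a matrix $\Sigma\in[-1,1]^{r\times d}$. It has the following types.
\begin{itemize}
\item Good $j\in[r]$ has supply $1/4$. Owner $j$ values it at $1$. For $l\le d$, inspector $l$ values it at $\Sigma_{jl}$ and inspector $d+l$ values it at $-\Sigma_{jl}$.
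\item Deterrent $l\in[2d]$ has supply $r/(4d)$. Inspector $l$ values it at $1-2d$, and the other inspectors of the gadget value it at $1$.
\end{itemize}
For every type, the values of the gadget's inspectors are at most $1$ and sum to zero.

The instance has two disjoint gadgets, of sizes $r_1=\lceil\xi^{2/3}n\rceil$ and $r_2=\lceil\xi^{1/3}n\rceil$. The major recipients are the owners in the first gadget. Each owner in the second gadget also values every good of the first gadget at $1$.

To bound $\OPT$, write $v_l(j)$ for the value of good $j$ to inspector $l$ of its gadget. Give owner $j$ her good and $(1+v_l(j))/(8d)$ of each deterrent $l$ of her gadget. This respects the supplies, and her deterrents total $1/4$. Inspector $l$ values these items at
\[
\frac{v_l(j)}4+\frac14-2d\cdot\frac{1+v_l(j)}{8d}=0.
\]
Divide the remaining deterrents equally among all $n$ recipients, which adds mass at most $1/6$ to each. Fill the bundles with dummy items. This policy is envy-free, so $n\,\OPT\ge r_1/8$.

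Given a policy and a gadget, let $T_{ij}$ be the amount of good $j$ held by owner $i$.

\begin{lemma}\label{lem:trace}
The two matrices $\Sigma$ can be chosen so that the following holds in both gadgets, for every feasible $\pi\in\cH$. If all row sums of $T$ are at most $\tau>0$, then $\tr T\le1200\,r^2/d+8\tau R$.
\end{lemma}

\begin{proof}
Draw all entries of both matrices independently and uniformly from $[-1,1]$. Fix a gadget and put $\eta=600r/d$. We first show that, with probability greater than $1/2$,
\begin{equation}\label{eq:det}
|\det T_{SS}|<\eta^R\quad\text{for every feasible }\pi\in\cH\text{ and every }S\subseteq[r]\text{ with }|S|=R.
\end{equation}
Below, $\|\cdot\|_1$ is the entrywise norm, and a single subscript $S$ selects rows.

The gadget's types have total supply $3r/4$, so its inspectors satisfy $\sum_lV_l(l)^+\le3r/4$. By \eqref{eq:nominal}, $\sum_lV_l(i)^+\le r$ for each owner $i$. Since $\sum_lV_l(i)=0$, we get $\sum_l|V_l(i)|\le2r$. For $l\le d$, write $V_l(i)=(T\Sigma+D)_{il}$, where $D$ is the contribution of the deterrents. Then
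\begin{equation}\label{eq:close}
\|T_S\Sigma+D_S\|_1\le2rR .
\end{equation}

The deterrent cubes do not depend on the random matrices, so $D$ is a function of $\pi$ alone. Let $Q$ be the law of a uniform owner together with a uniform point of a uniform deterrent cube. Any two policies satisfy $\|D-D'\|_1\le n^4\|\pi-\pi'\|_{L_1(Q)}$. By Proposition~\ref{prop:cover} and the choice of $C_0$, there is a fixed list of at most $2^{dR}$ matrices $D'$ such that every $\pi\in\cH$ has $\|D-D'\|_1\le1$ for one of them.

Next fix $S$. Consider all nonnegative matrices indexed by $S\times[r]$ that have row sums at most $1$ and whose $S\times S$ block has absolute determinant at least $\eta^R$. Group them by rounding their entries down to multiples of $1/d$, and fix one representative $T'$ of each group. There are at most $\binom{d+r}{r}^R\le4^{dR}$ groups. Within a group, $\|(T_S-T')\Sigma\|_1\le rR$. So if \eqref{eq:det} fails, then by \eqref{eq:close} some triple $(S,T',D')$ satisfies
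\[
\|T'\Sigma+D'_S\|_1\le4rR.
\]
There are at most $2^r4^{dR}2^{dR}\le16^{dR}$ triples, and they are not random.

Fix a triple and condition on the rows of $\Sigma$ outside $S$. Then $T'\Sigma$ has density at most $(2\eta)^{-dR}$ on $\mathbb R^{dR}$. An $\ell_1$ ball of radius $4rR$ has volume $(8rR)^{dR}/(dR)!\le(8er/d)^{dR}$. Hence \eqref{eq:det} fails with probability at most $(64e/600)^{dR}<1/2$. We can therefore fix matrices for which it holds in both gadgets.

Now let $H=\{j:T_{jj}\ge2\eta\}$. Sample each $j\in H$ independently with probability $q_j=T_{jj}/(4\tau)$. Discard a sampled $j$ if the sum of $T_{ij}$ over the other sampled $i$ exceeds $T_{jj}/2$. By Markov's inequality, the expected number discarded is at most
\[
\sum_{j\in H}q_j\frac{2}{T_{jj}}\sum_{i\in H}q_iT_{ij}=\frac1{2\tau}\sum_{i\in H}q_i\sum_{j\in H}T_{ij}\le\frac12\sum_{i\in H}q_i .
\]
So in some outcome at least $\sum_{j\in H}T_{jj}/(8\tau)$ indices survive. For any set $S$ of survivors, Gershgorin's theorem applied to columns shows that all eigenvalues of $T_{SS}$ have modulus at least $\eta$. By \eqref{eq:det}, there are fewer than $R$ survivors. Thus $\tr T\le2\eta r+8\tau R$.
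\end{proof}

Take a feasible $\pi\in\cH$, with matrices $T^{(1)}$ and $T^{(2)}$ in the two gadgets. The lemma with $\tau=1$ gives $\tr T^{(2)}=O(r_2^2/n+R)$. Some owner in the second gadget therefore has nominal utility at most
\[
\frac{\tr T^{(2)}+r_1/4}{r_2}=O(\xi^{1/3}).
\]
She values the bundle of owner $i$ of the first gadget at no less than the $i$th row sum of $T^{(1)}$. By \eqref{eq:nominal}, all these row sums are $O(\xi^{1/3})$. Applying the lemma to the first gadget gives
\[
\frac{\tr T^{(1)}}{r_1}=O\left(\frac{r_1}{n}+\xi^{1/3}\frac{R}{r_1}\right)=O(\xi^{2/3}).
\]
Since $nW=\frac12\tr T^{(1)}+O(n^{-2})$ and $n\,\OPT\ge r_1/8$, the theorem follows. \qed

\subsection{Proof of Theorem~\ref{thm:pool}}

We need three tools. The first is a pseudo-market equilibrium in the sense of \cite{HZ}.

\begin{lemma}\label{lem:hz}
There are $a_k,u_k>0$ such that the scores $a_k(x_k-u_k)$ define an envy-free policy $\pi^0$ with bundles $\mu_k^0$ of mass $1$ and utilities $u_k$. The function $p(x)=\max_ka_k(x_k-u_k)$ satisfies $\alpha(p^+)=1$ and $x_k\le u_k(1+p^+(x))$ for all $k$. If $\nu$ is $\alpha$ conditioned on $p$ lying below a median, then $\nu\le2\alpha$ and $\nu(p)\le-1$.
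\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:fix} with $\theta=0$ and zero budgets, and subtract the common value $f_i(z_i)$ from all scores. They now have the stated form, and $\alpha(p)=0$. The law of $p$ has no atoms. So $\nu\le2\alpha$, and we can rescale the scores so that $\alpha(p^+)=\alpha(p^-)=1$. From $p\ge-a_ku_k$ we get $a_ku_k\ge1$. Hence $x_k\le u_k+p^+(x)/a_k\le u_k(1+p^+(x))$. For the median $m$ we have $\nu(p)=-\alpha(|p-m|)$. This is at most $-1$, because $|p-m|\ge p^-$ if $m\ge0$, and $|p-m|\ge p^+$ if $m\le0$.
\end{proof}

The second is the market of \cite{EG} with a reserve price.

\begin{lemma}\label{lem:market}
Let $n$ buyers have real values $b_{kj}$ for $J$ goods with positive supplies, and suppose each buyer values some good positively. There are prices $q_j\ge1$ and purchases $y_{kj}\ge0$ within the supplies, at most $n+J$ of them nonzero, with the following properties. Each buyer spends exactly $1$, and each good with $q_j>1$ is sold out. The utility $U_k=\sum_jb_{kj}y_{kj}$ is positive, and $b_{kj}\le U_kq_j$, with equality if $y_{kj}>0$. In particular, no buyer prefers another's purchase.
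\end{lemma}

\begin{proof}
Maximize $\sum_k\ln U_k-\sum_{k,j}y_{kj}$ subject to the supplies. Let $q_j-1$ be the multiplier of supply $j$. The optimality conditions say that $b_{kj}/U_k\le q_j$, with equality on the support of $y$. This gives $\sum_jq_jy_{kj}=1$. A basic solution with the same utilities and the same total sales of each good is also optimal, and it has at most $n+J$ nonzero entries.
\end{proof}

The third uses the sparsemax rule of \cite{MA}. A \emph{projection rule} is an affine map $\mathbb R^n\to\mathbb R^J$ followed by Euclidean projection onto the probability simplex $\Delta_J$.

\begin{lemma}\label{lem:proj}
Let $\sigma:[0,1]^n\to\Delta_J$ be measurable, with all coordinates bounded away from $0$. Some projection rule has the same moments $\alpha(\sigma_j)$ and $\alpha(\sigma_jx_k)$ for all $j,k$.
\end{lemma}

\begin{proof}
For each attainable moment vector $M$, let $\psi(M)$ be the least value of $\frac12\alpha(\|\sigma'\|_2^2)$ over maps $\sigma'$ into $\Delta_J$ with moments $M$. The minimum is attained, and $\psi$ is convex. For any $\sigma'$, the map $\sigma+\kappa(\sigma-\sigma')$ takes values in $\Delta_J$ for small $\kappa>0$. So the moments of $\sigma$ lie in the relative interior of the domain of $\psi$, and $\psi$ has a subgradient there. This subgradient defines an affine map $h$. The minimizer with the moments of $\sigma$ then minimizes $\alpha(\frac12\|\sigma'\|_2^2-h\cdot\sigma')$ over all $\sigma'$. Hence it equals the projection of $h$ almost everywhere.
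\end{proof}

\paragraph{Setup.}
Fix an even $R\in[2,n]$ and put $t=(R/n)^{2/3}/7$. Let $\pi^*$ be the average of an optimal policy and the uniform policy, with bundles $\mu_i^*$ and values $z^*$. It is feasible, its welfare is at least $\OPT/2$, and all its probabilities are at least $1/(2n)$.

We work with formal nonnegative combinations of the symbols $\mu_i^*$, $\mu_i^0$ and $\nu$. The \emph{capped value} of $\mu_i^*$ to $k$ is $\min(z^*_{ik},z^*_{kk})$. For the other symbols it is the true value. On a combination of mass at most $1$, the true value exceeds the capped value by between $0$ and $\epsilon_k$.

By Lemma~\ref{lem:hz}, $a_k(u_k-\nu(x_k))\ge1$. So we can shift and positively scale the capped values of the symbols to obtain values $b_k$ with $b_k(\nu)=0$ and $b_k(\mu_k^0)=1$. Extend $b_k$ linearly, and write $b_k^*=b_k(\mu_k^*)$. For all $i$,
\[
b_k(\mu_i^0)\le1,\qquad b_k(\mu_i^*)\le b_k^*=1+\frac{a_k(z^*_{kk}-u_k)}{a_k(u_k-\nu(x_k))}\le1+\mu_k^*(p^+).
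\]
The bounds $1+\mu_k^*(p^+)$ sum to $2n$. Hence
\begin{equation}\label{eq:markov}
|\{k:b_k^*\ge h\}|\le2n/h\qquad\text{for all }h>0.
\end{equation}
In particular, $A_1=\{k:tb_k^*>4\}$ has at most $nt/2$ members.

A \emph{round} consists of combinations $\beta_1,\dots,\beta_n$ and a \emph{default} $\chi$, all of mass $1$, such that $b_k(\beta_k)\ge b_k(\beta_i)$ and $b_k(\beta_k)\ge b_k(\chi)$ for all $i,k$. It \emph{serves} $k$ if
\[
b_k(\beta_k)-b_k(\chi)\ge tb_k^*/4 .
\]
Round $0$ has $\beta_k=\mu_k^0$ and $\chi=\nu$. It serves everyone outside $A_1$.

\paragraph{A pooling round.}
Let $A\subseteq A_1$ have size $m\ge R\log_2n$. We construct a round that serves at least $m/4$ members of $A$. Put $G=6m/R\le3nt/R$. The choice of $t$ gives
\begin{equation}\label{eq:t}
tG\le1,\qquad 2nt^2G\le R/48 .
\end{equation}
Place the members of $A$ independently and uniformly in $R$ groups. For a group $S$, let $\mu_S^*=\sum_{i\in S}\mu_i^*$. Call $k\in A$ \emph{lucky} if her group $S$ satisfies $b_k(\mu_S^*)\ge b_k(\mu^*_{S'})+b_k^*$ for at least $R/2$ groups $S'$.

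Given the placement of the others, $k$ is lucky whenever she joins one of the $R/2$ groups that she values most. So the expected number of lucky members is at least $m/2$, and at least $3m/8$ are lucky with probability at least $1/5$. By the Chernoff bound, some group has more than $G$ members with probability at most $R2^{-G}\le n^{-5}<1/5$. Fix a placement with at least $3m/8$ lucky members and no group larger than $G$.

Define the \emph{pools} $\omega_S=t\mu_S^*+(1-t|S|)\nu$. Apply Lemma~\ref{lem:market} to all $n$ recipients, with values $b_k$. The goods are the pools, each with supply $1/t$, and the bundles $\mu_i^0$, each with supply $1$. In this market, set the value of $\mu_i^0$ to zero for every $k\ne i$. Then only $i$ can buy $\mu_i^0$, so its price is $1$ and $U_i\ge1$. Consequently the inequalities $b_{kj}\le U_kq_j$ also hold for the actual values $b_k(\mu_i^0)\le1$. Let $\beta_k$ be the purchase of $k$, filled up to mass $1$ with $\nu$.

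A buyer $k$ of a pool $\omega_S$ has $1\le b_k(\omega_S)\le t|S|b_k^*$, so $b_k^*\ge1/(tG)$. By \eqref{eq:markov}, total spending on pools is at most $2ntG$. A pool with price above $1$ earns at least $1/t$. So by \eqref{eq:t} there are at most $R/48$ such pools, and their groups contain at most $m/8$ recipients. Call the other pools \emph{cheap}, and let $\chi$ be their average.

Every $k$ values every cheap pool at no more than $U_k=b_k(\beta_k)$, so we have defined a round. At least $m/4$ lucky recipients have a cheap pool of their own. For each such $k$, at least $R/2-R/48\ge R/4$ cheap pools have value at most $U_k-tb_k^*$. So $k$ is served.

\paragraph{Combining the rounds.}
Start with $A=A_1$ and repeat the construction on the recipients not yet served. After $L=O(\log n)$ rounds, the unserved set $F$ has fewer than $R\log_2n$ members. Index the rounds by superscripts. Offer each $k$ the choice between
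\[
\Gamma_k=\sum_{j=0}^L\beta_k^j+\frac t4\,\nu\qquad\text{and}\qquad\Gamma_k'=\sum_{j=0}^L\chi^j+\frac t4\,\mu_k^*.
\]
She chooses according to $b_k$, with ties going to $\Gamma_k$. Only members of $F$ choose $\Gamma_k'$. All these combinations have the same mass, and $b_k(\Gamma_k)\ge b_k(\Gamma_i)$ and $b_k(\Gamma_k')\ge b_k(\Gamma'_i)$ for all $i$. So the choices are envy-free in capped values. Capped values are nonnegative, so the capped value to $k$ of her choice is at least $tz^*_{kk}/4$.

Regard the rounds and the last summand as $L+2$ stages. In each stage, the chosen combinations together use each $\mu_i^0$ at most once, and they use $\nu$ at most $n$ times. In a pooling round they use each $\mu_S^*$ at most twice. Indeed, the purchases use it at most once, and the defaults use it at most $|F|\cdot2t/R\le tG\le1$ times, since $F\subseteq A$. The last stage uses each $\mu_k^*$ with $k\in F$ at most once, and we treat these $k$ as singleton groups. Since $\nu\le2\alpha$, five copies of the supply $n\alpha$ suffice for each stage.

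Scale all chosen combinations by $1/(5(L+2))$, and divide the unused supply equally among the recipients. The scaled combinations have mass at most $1$, so \eqref{eq:envy} holds. All bundles have the same mass, which must be $1$. We have thus obtained a feasible policy with $z_{kk}\ge tz^*_{kk}/(20(L+2))$ for every $k$.

\paragraph{Size.}
In each stage, the nonzero measures $\mu_S^*$ and the rest of the supply are the outcomes of a rule whose probabilities are at least $1/(2n)$. By Lemma~\ref{lem:proj}, we may replace this rule by a projection rule without changing any mass or value.

The policy now works as follows. It sends an item to one of the $5(L+2)$ copies uniformly at random. There it classifies the item by $\pi^0$, by comparing $p$ with its median, or by a projection rule. It then draws the recipient from a lottery that depends on the class. For class $i$ of $\pi^0$, this lottery is a mixture of recipient $i$ and the uniform distribution. Each round uses $O(Rn)$ real parameters, and the last stage uses $O(Rn\log n)$. The total is $N=O(Rn\log n)$.

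Let $\cH$ consist of all policies of this form. Whether $\pi(i|x)$ exceeds a threshold is decided by three rounds of sign tests of bounded degree. The first compares the scores with each other and with the median, and sorts the coordinates of each affine map. The second finds the support of each projection, on which the projection is affine. The third tests the output. By Proposition~\ref{prop:count}, the pseudo-dimension is $O(Rn\log^2n)$. Since $\rho(\cH)=\Omega(t/\log n)$, taking $R$ of order $s/(n\log^2n)$ proves the theorem. \qed

\subsection{Proof of Theorem~\ref{thm:soft}}

It suffices to treat $\delta\le1/100$ and to obtain errors $O(\delta)$. Take $\pi^0$ and $u$ from Lemma~\ref{lem:hz}. Add a coordinate $x_0=u_0=1$, so that $z_{i0}$ is the mass of bundle $i$. Put $\phi(x)=\max_{0\le k\le n}x_k/u_k$. By that lemma, $\alpha(\phi)\le2$. Let $\zeta=\delta^3/\ln n$.

\paragraph{Approximating $\pi^*$.}
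For a policy $\pi$, put $m_{ik}=z_{ik}/u_k$ and
\[
\Psi(\pi)=n\int\phi(x)\,\mathrm{KL}\big(\pi^*(\cdot|x)\,\|\,\pi(\cdot|x)\big)\,d\alpha(x)\ge0 .
\]
Start from the uniform policy, for which $\Psi\le2n\ln n$. Suppose that some $m=m_{ik}$ and its target $m^*=z^*_{ik}/u_k$ satisfy $|\sqrt m-\sqrt{m^*}|>\zeta$. Both numbers are positive because $\alpha$ has a density. Let $\lambda=m^*/m$ and $h(x)=x_k/(u_k\phi(x))\in[0,1]$. Multiply $\pi(i|x)$ by $1+(\lambda-1)h(x)$ and renormalize. By concavity of the logarithm, the divergence at $x$ falls by
\[
\pi^*(i|x)\ln\big(1+(\lambda-1)h\big)-\ln\big(1+(\lambda-1)h\,\pi(i|x)\big)\ \ge\ \pi^*(i|x)\,h\ln\lambda-(\lambda-1)h\,\pi(i|x).
\]
So $\Psi$ falls by at least $m^*\ln(m^*/m)-m^*+m\ge(\sqrt{m^*}-\sqrt m)^2>\zeta^2$. The process therefore stops within $K=2n\ln n/\zeta^2$ steps. At that point $|m-m^*|\le2\zeta\sqrt{m^*}+\zeta^2\le2\zeta(m^*+1)$ for every pair. That is,
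\begin{equation}\label{eq:approx}
|z_{ik}-z^*_{ik}|\le2\zeta(z^*_{ik}+u_k)\qquad(1\le i\le n,\ 0\le k\le n).
\end{equation}

Let $\pi'=(1-\delta)\pi+\delta\pi^0$, with values $z'$. By \eqref{eq:approx}, its masses lie in $[1-\delta,1+\delta]$, and $z'_{kk}\ge(1-2\delta)z^*_{kk}$. Let $\bar z$ be the values of the feasible policy $(1-\delta)\pi^*+\delta\pi^0$, and put $\kappa=2\zeta/\delta$. For $k\ge1$ we have $\bar z_{kk}=(1-\delta)z^*_{kk}+\delta u_k$ and $z^*_{ik}\le z^*_{kk}+\epsilon_k$. So \eqref{eq:approx} gives $|z'_{ik}-\bar z_{ik}|\le\kappa(\bar z_{kk}+\epsilon_k)$. Define $b_{ki}=z'_{ik}$ for $i\ne k$, and $b_{kk}=z'_{kk}+\epsilon_k$. Then
\begin{equation}\label{eq:mult}
b_{ki}\le\frac{1+\kappa}{1-\kappa}\,b_{kk}\le e^{3\kappa}b_{kk}.
\end{equation}

\paragraph{Removing the excess envy.}
Apply Lemma~\ref{lem:market} to the $n$ bundles of $\pi'$, with unit supplies and values $b$. Let $J(q)$ be the number of bundles with price at least $q$. For $q\ge e^\delta$ these bundles are sold out, so they have at least $e^\delta J(q)$ buyers. If $k$ buys bundle $i$, then $b_{ki}/q_i\ge b_{kk}/q_k$, and \eqref{eq:mult} gives $q_k\ge e^{-3\kappa}q_i$. Hence
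\[
J(e^{-3\kappa}q)\ge e^\delta J(q)\qquad\text{for }q\ge e^\delta .
\]
Since $J\le n$, this step can be applied at most $\ln n/\delta$ times, starting from the largest price. So every price satisfies $\ln q_i\le\delta+3\kappa\ln n/\delta=7\delta$.

Give each recipient her purchase, and divide what is unsold equally. Each recipient buys between $e^{-7\delta}$ and $1$ bundles in total, so all final masses are $1\pm O(\delta)$. Recipient $k$ values any other purchase at no more than $U_k$. She values her own at $U_k-\epsilon_ky_{kk}\ge U_k-\epsilon_k$, so \eqref{eq:envy} holds. Since $U_k\ge b_{kk}/q_k$ and $y_{kk}\le1/q_k$, her utility is at least $z'_{kk}/q_k\ge(1-O(\delta))z^*_{kk}$.

\paragraph{Size.}
The policy is specified by the $2n$ parameters of $\pi^0$, at most $K$ updates $(i,k,\lambda)$, and at most $2n$ nonzero purchases. This makes $n^{O(K)}$ families with $O(K)$ real parameters each. One round of sign tests determines the output of $\pi^0$ and the maximizer in $\phi$. After that, each probability is a rational function of degree $O(K)$ in the parameters, with positive denominator. By Proposition~\ref{prop:count}, the class of all such policies has pseudo-dimension $O(K\log K)=O(n\delta^{-6}\log^4(n/\delta))$. \qed

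\end{document}
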